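\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nul}{\theta^{\mathrm{null}}}

\title{\bf Coordinate Descent for High-Dimensional Support Vector Machines: Smoothing Is Necessary and Its Cost Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sparse support vector machines (SVM) are commonly fitted by coordinate descent, after the kink of the hinge loss has been smoothed over a window of half-width $\delta$. However, the known complexity bounds grow polynomially in $1/\delta$, and the case for smoothing rests mainly on worst-case examples. We determine the true dependence on $\delta$ for random data with unequal class sizes and no dominant predictor. Without smoothing, no coordinate descent method started at the null model ever selects a variable. With smoothing, every such method needs at least of order $\log(1/\delta)$ passes, and the existing algorithms for the Bernstein SVM (BernSVM) need at least of order $1/\delta$. We then prove that pathwise cyclic descent with exact coordinate minimization attains the order $\log(1/\delta)$, up to logarithmic factors free of $\delta$. Its iterates stay sparse and reach the rate $\sqrt{s\log(p)/n}$, intercept included, where $s$ is the number of active features. Up to logarithms, this holds for every $\delta\in(0,1/2]$ when $s\lesssim\sqrt n$, and for $s$ nearly as large as $n$ when $\delta$ is polynomially small. The proof follows the iterates out of a conical singularity of the population risk and controls how often the margins cross the kink during a pass.
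\end{abstract}

\noindent{\bf Keywords}: SVM, Smoothing, Coordinate descent, Lower bounds, Non-asymptotic error bound.

\section{Introduction}

The SVM (Cortes and Vapnik, 1995) classifies by the sign of an affine function fitted with the hinge loss. When the number $p$ of predictors exceeds the sample size $n$, it is combined with a sparsity-inducing penalty (Bradley and Mangasarian, 1998; Zhu et al., 2003). For the squared and logistic losses, such problems are routinely solved by pathwise coordinate descent (Friedman et al., 2007, 2010). One starts from the null model, which contains only an intercept, and lowers the penalty step by step. To use this scheme for the SVM, one first smooths the hinge loss over a window of half-width $\delta$. Examples are the Huberized SVM (Yang and Zou, 2013), the density-convoluted SVM (Wang et al., 2023) and the BernSVM of Kharoubi, Mkhadri and Oualkacha (2023). The last authors report running times that grow as $\delta$ becomes small. This raises two questions. Is smoothing needed on statistical data? If it is, what does an accurate approximation of the hinge loss cost?

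On the computational side, coordinate descent can stall on a nonsmooth, nonseparable objective (Tseng, 2001; Wu and Lange, 2008). Kim and Basu (2025) observe this for penalized quantile regression and respond with random perturbations. For smooth losses, the bounds of Beck and Tetruashvili (2013) and Sun and Hong (2015), and the pathwise theory of Zhao, Liu and Zhang (2018), depend polynomially on a global or restricted Lipschitz constant of the gradient. Here that constant is of order $1/\delta$. Larsson and Fabricius-Bjerre (2026) find that gradient updates of the intercept are slow on imbalanced data, while exact updates are not. In robust regression, Shen et al.\ (2023) show that a subgradient method needs no smoothing, because the noise makes the risk smooth. That mechanism fails for the SVM at the start of the path. At the null model every observation of the larger class lies on the kink, so the population risk itself is not differentiable.

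On the statistical side, the rate $\sqrt{s\log(p)/n}$ is known for exact minimizers with the hinge loss (Peng, Wang and Wu, 2016; Dedieu, 2019). Smoothed losses are studied by Wang et al.\ (2023), Kharoubi et al.\ (2023) and Zhou, Xia and Zhang (2026). Such error bounds do not say how long an algorithm must run to reach this rate.

We answer both questions for unequal class sizes and individually weak predictors. At $\delta=0$, every coordinate descent method stays at the null model. For $\delta>0$, every such method needs at least of order $\log(1/\delta)$ passes, whatever smoothing, order and step rule it uses (Theorem~\ref{T1}). The two algorithms of Kharoubi et al.\ need at least of order $1/\delta$ (Theorem~\ref{T2}). Our main result is that exact coordinate minimization reaches the statistical rate in $O\{\log n\,\log^2(es)\log(1/\delta)\}$ passes (Theorem~\ref{T3}). The dependence on $\delta$ is thus optimal, and exponentially better than that of the existing algorithms.

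The proof borrows several devices. The induction along the penalty path follows Xiao and Zhang (2013) and Zhao et al.\ (2018), and active variables are counted as in Belloni and Chernozhukov (2011). The dyadic splitting of a pass is the classical argument for triangular truncation (Kwapie\'n and Pe{\l}czy\'nski, 1970), which underlies the logarithmic bounds for quadratic problems in Oswald (1994) and Sun and Hong (2015). We also use a discrete form of a lemma of Khas'minskii (1959). The new ingredients are a scale-free analysis near the null model and a uniform bound on kink crossings along a whole pass.

Section~\ref{s2} recalls the penalized BernSVM and describes the algorithms. Section~\ref{s3} states the lower and upper bounds, Section~\ref{s4} works out an example, and Section~\ref{s5} discusses the limits of the results. All proofs are in the Appendix.

\section{The penalized BernSVM}\label{s2}

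We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)\in\mathbb R^p\times\{-1,1\}$, with $p\ge n$. The larger class has the label $1$. We write $X=(1,x^\top)^\top$ and use $\|\cdot\|$ for the Euclidean norm.

\subsection{The loss function}

Let $\Psi$ be the distribution function with density $\Psi'(u)=\frac34(1-u^2)_+$. For $0\le\delta\le1/2$, put
$$B_\delta(t)=\int(1-t-\delta u)_+\,\Psi'(u)\,du .$$
Then $B_0$ is the hinge loss. For $\delta>0$, $B_\delta$ is the quartic spline of Kharoubi et al.\ (2023), since the two functions have the same second derivative and vanish for $t\ge1+\delta$. It is convex and $1$-Lipschitz, and $B_0\le B_\delta\le B_0+3\delta/16$.

We write the intercept as $1+\theta_0$ and set $\theta=(\theta_0,\beta)\in\mathbb R^{1+p}$. The empirical risk, the population risk and the objective are
$$f(\theta)=\frac1n\sum_{i=1}^nB_\delta\{y_i(1+X_i^\top\theta)\},\qquad R(\theta)=\E f(\theta),\qquad F_\lambda(\theta)=f(\theta)+\lambda\|\beta\|_1 .$$
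With $u_1=0$ and $u_{-1}=-2$, we have for $\delta>0$
\begin{equation}\label{grad}
\nabla f(\theta)=\frac1n\sum_{i=1}^n\Big\{\Psi\Big(\frac{X_i^\top\theta-u_{y_i}}{\delta}\Big)-\mathbf 1_{\{y_i=1\}}\Big\}X_i .
\end{equation}
The \emph{null model} $\nul$ minimizes $f$ subject to $\beta=0$, and $f_0=f(\nul)$. It is the solution for all large $\lambda$. The \emph{scale} of $\theta$ is
$$\varrho(\theta)=\|\beta\|+\delta .$$

\subsection{Algorithms}

\begin{definition}
A \emph{coordinate descent method} starts at $\nul$, changes the intercept and at most one coefficient at each step, and never increases $F_\lambda$. The level $\lambda$ may be lowered between steps. A \emph{pass} is a run of consecutive steps in which no coefficient is changed twice.
\end{definition}

\noindent The order of the coordinates and the step lengths may depend on the data in any way.

\subsubsection{The majorization algorithms}

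Both algorithms of Kharoubi et al.\ (2023) rely on $B_\delta''\le L=3/(4\delta)$. BSVM-GCD cycles through the coordinates. In coordinate $j$ it minimizes the penalty plus a quadratic majorant of $f$ with curvature $L_j\ge L$; for standardized predictors one can take $L_j=L$. BSVM-IRLS, with the constant weights adopted by its authors, moves from $\theta$ to the point $\theta+\tau$ that minimizes the penalty plus
$$\nabla f(\theta)^\top\tau+\frac L2\|\tau\|_n^2,\qquad\text{where }\ \|\tau\|_n^2=\frac1n\sum_{i=1}^n(X_i^\top\tau)^2 .$$

\subsubsection{Exact coordinate minimization}

Along one coordinate, $F_\lambda$ is a convex piecewise quartic function with at most $2n+1$ knots. It is minimized by sorting the knots, locating the sign change of the derivative and solving one cubic equation. This takes $O(n\log n)$ operations and leads to Algorithm~\ref{alg}.

\begin{algorithm}[H]
\caption{Pathwise exact coordinate descent for the Lasso BernSVM.}\label{alg}
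\begin{enumerate}
\item Choose an integer $T$ and levels $\lambda_0,\dots,\lambda_{\rm end}$ with $\lambda_m/2\le\lambda_{m+1}\le\lambda_m$. Set $\theta=\nul$.
\item For each level $\lambda$ in turn, repeat the following pass $T$ times:
\begin{itemize}
\item[] for $j=0,1,\dots,p$, replace the $j$-th coordinate of $\theta$ by any minimizer of $F_\lambda$ in that coordinate.
\end{itemize}
\end{enumerate}
\end{algorithm}

\section{Theoretical guarantees}\label{s3}

Fix $K\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. In particular, they do not depend on $\delta$. We set
$$\lambda_*=C_*\sqrt{\log(p)/n}$$
for a large enough constant $C_*$. Throughout, $n\ge C\log p$ with $C$ large, and all penalty levels are at least $\lambda_*$. Let $P_y$ be the law of $x$ in class $y$, and let
$$\pi=\PP(y=-1),\qquad \Delta=\E(x\mid y=1)-\E(x\mid y=-1).$$
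We use the following assumptions.

\begin{itemize}
\item[\bf A1:] $1/K\le\pi\le1/2-1/K$.
\item[\bf A2:] For each class, $K^{-1}Q\le P_y\le KQ'$ as measures. Here each of $Q,Q'$ may depend on $y$ and is the law of a vector $\xi+z/K$, where $z\sim N(0,I_p)$ is independent of $\xi$ and $\E\exp\{(u^\top\xi)^2/K^2\}\le2$ for all unit vectors $u$.
\item[\bf A3:] $\|\Delta\|_\infty\le c_0$, where $c_0=1/(4A)$ and $A=A(K)$ is the constant of Lemma~\ref{L1} below.
\item[\bf A4:] There is $\theta^\star=(\theta^\star_0,\beta^\star)$ with $\|\beta^\star\|_0\le s$, $\|\beta^\star\|\ge1/K$, $\|\theta^\star\|\le K$ and $\|\nabla R(\theta^\star)\|_\infty\le K\sqrt{\log(p)/n}$.
\end{itemize}

\noindent Assumption A2 covers Gaussian mixtures whose means are bounded and whose covariance eigenvalues are bounded above and below. It covers any sub-Gaussian predictors, discrete or not, that are observed with Gaussian error. It also covers the logistic model with a well-conditioned Gaussian design and a parameter of bounded norm, because $(1+e^{-t})^{-1}\ge\frac12e^{-(1+t^2)/2}$. Assumption A3 says that no single predictor separates the classes well. Assumption A4 holds when the minimizer of $R$ is sparse, bounded and bounded away from the null model. After enlarging $K$, it also admits such a minimizer of the \emph{hinge} risk when $\delta\le\log(p)/n$, since the two gradients differ there by at most $C\sqrt\delta$. We assume nothing about the Hessian, and we do not use the error bounds of Kharoubi et al.\ (2023).

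\subsection{A lower bound for all coordinate descent methods}

Every iterate of a descent method started at $\nul$ lies in the convex set
$$\D=\{\theta:F_{\lambda_*}(\theta)\le f_0\}.$$
To cover other penalties we also consider $\D'=\{\theta:f(\theta)\le f_0,\ \|\beta\|_0\le cn/\log p\}$, with $c$ small. The first lemma confines both sets, up to $\delta$, to a cone around $\Delta$.

\begin{lemma}\label{L1}
Under A1 and A2, there are a constant $A\ge1$ and an event $\Omega_1$ of probability at least $1-C/p$ on which every $\theta\in\D\cup\D'$ satisfies
\begin{equation}\label{cone}
\|\theta\|\le A\{(\Delta^\top\beta)_++\delta\},
\end{equation}
and every $\theta\in\D$ satisfies
\begin{equation}\label{geom}
\|\theta\|\le A,\qquad|\theta_0|\le\Big(1-\frac1{4K}\Big)\delta+A\|\beta\|,\qquad f_0-F_{\lambda_*}(\theta)\le A\|\beta\|.
\end{equation}
\end{lemma}

\noindent Under A3 the cone contains no coordinate axis. A method that moves along the axes can therefore advance only in proportion to its current scale.

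\begin{theorem}\label{T1}
Assume A1--A3 and work on $\Omega_1$. Let $\theta^0,\dots,\theta^N$ be points of $\D\cup\D'$ such that $\beta^l$ differs from $\beta^{l-1}$ only on a set $J_l$ with $\|\Delta_{J_l}\|\le c_0$. Then
\begin{equation}\label{growth}
\varrho(\theta^N)\le\varrho(\theta^0)\exp\Big\{C\Big(1+\sum_{l=1}^N\|\Delta_{J_l}\|^2\Big)\Big\}.
\end{equation}
Consequently, every coordinate descent method has the following properties.
\begin{itemize}
\item[(i)] If $\delta=0$, then $\beta=0$ at every step.
\item[(ii)] After $T$ passes, $\|\beta\|\le\delta e^{C(1+T)}$. After $N$ changes of a coefficient, $\|\beta\|\le\delta e^{C(1+N\|\Delta\|_\infty^2)}$.
\end{itemize}
\end{theorem}

\begin{rem}
The proofs of (\ref{cone}) and of Theorem~\ref{T1} use only $|B_\delta-B_0|\le\delta$. The theorem therefore holds for every smoothing of accuracy $\delta$. Through $\D'$, it also holds for every nonnegative penalty that vanishes at zero, such as the elastic net, SCAD or MCP, as long as at most $cn/\log p$ variables are active. For (i) this last condition is automatic, by induction on the steps.
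\end{rem}

\subsection{A lower bound for the majorization algorithms}

\begin{theorem}\label{T2}
Assume A1 and A2, let $\delta>0$ and work on $\Omega_1$. Start at $\nul$ and follow any nonincreasing sequence of levels ending at $\lambda$. After a total of $T$ passes of BSVM-GCD, or $T$ iterations of BSVM-IRLS,
$$f_0-F_\lambda(\theta)\le CT\delta .$$
For BSVM-GCD we also have $\|\beta\|\le CT\delta$.
\end{theorem}

\noindent Lemma~\ref{L1} and Theorems~\ref{T1} and~\ref{T2} are proved in Appendix {\bf A}.

\subsection{A matching upper bound for exact coordinate minimization}

From now on $\delta>0$. Let $\mathcal B$ be the ball of radius $1/(2K)$ around $\theta^\star$. The next lemma, proved in Appendix {\bf B}, shows that the curvature met by a descent method is of order $1/\varrho(\theta)$. The bound $3/(4\delta)$ is thus accurate at the null model, but becomes too large as the iterates leave it.

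\begin{lemma}\label{L2}
Under A1--A4 and on $\Omega_1$:
\begin{itemize}
\item[(i)] $\nabla^2R(\theta)\preceq\{C/\varrho(\theta)\}I$ for all $\theta$;
\item[(ii)] $\partial_j^2R(\theta)\ge c/\varrho(\theta)$ for all $\theta\in\D$ and $0\le j\le p$;
\item[(iii)] $\nabla^2R(\theta)\succeq cI$ for all $\theta\in\mathcal B$.
\end{itemize}
\end{lemma}

\noindent These bounds cannot be transferred to the sample Hessian when $\delta\ll s/n$, because an $s$-sparse vector can place about $s$ observations inside the smoothing window. We control sums of gradient differences along a pass instead. Fix an integer $k\le n$ and a large constant $A_2=A_2(K)$.

\begin{definition}
A \emph{chain at scale} $r\in[\delta,A_2]$ consists of points $b_0,\dots,b_M$ and vectors $v_1,\dots,v_M$, with $M\le2k$, all supported in one set of at most $k$ indices, such that:
\begin{itemize}
\item the increments $b_m-b_{m-1}$ have disjoint supports;
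\item the $v_m$ have disjoint supports and $\sum_m\|v_m\|^2\le1$;
\item every point $\theta$ of every segment $[b_{m-1},b_m]$ has $\|\theta\|\le A_2r$ and $\varrho(\theta)\ge r/A_2$.
\end{itemize}
Its \emph{relative length} is $t=\|b_M-b_0\|/r$.
\end{definition}

\begin{proposition}\label{P1}
Assume A2. Let $\Xi=f-R$ and
$$\eps=\frac kn\min\big\{\log^{7/2}(p/\delta),\ \sqrt k\,\log^{7/2}p\big\}.$$
On an event $\Omega_2$ of probability at least $1-C/p$, every chain satisfies
$$\Big|\sum_{m=1}^Mv_m^\top\{\nabla\Xi(b_m)-\nabla\Xi(b_{m-1})\}\Big|\le C(\sqrt{\eps t}+\eps).$$
\end{proposition}

\noindent The proof is in Appendix {\bf C}. Along a chain each margin performs a random walk, and only its visits to the window contribute to the sum. Their weighted number grows only logarithmically in $1/\delta$. We can now state the main result.

\begin{theorem}\label{T3}
Assume A1--A4, $0<\delta\le1/2$ and
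\begin{equation}\label{size}
n\ge Cs\min\{\log^{16}(p/\delta),\ s\log^{18}p\}.
\end{equation}
Run Algorithm~\ref{alg} with $\lambda_0\ge s^{-1/2}$, $\lambda_{\rm end}\in[\lambda_*,2\lambda_*]$ and
$$T\ge C\log^2(es)\log(1/\delta).$$
With probability at least $1-C/p$, the following statements hold.
\begin{itemize}
\item[(i)] Every iterate has at most $Cs\log^2(es)$ nonzero coefficients.
\item[(ii)] At the end of each level $\lambda$, we have $\|\theta-\theta^\star\|\le C\lambda\sqrt s$. In particular, the output satisfies
$$\|\theta-\theta^\star\|\le C\sqrt{s\log(p)/n}.$$
\item[(iii)] After $C\log^2(es)\log n$ further passes at the last level, the iterate is within $C(s/n)\log^9(p/\delta)$ of an exact minimizer of $F_{\lambda_{\rm end}}$.
\end{itemize}
\end{theorem}

\noindent The proof is in Appendices {\bf D} and {\bf E}.

\begin{rem}\label{R2}
Take $\lambda_m=2^{-m}$. Algorithm~\ref{alg} then makes $O\{\log n\,\log^2(es)\log(1/\delta)\}$ passes and $O\{s\log n\,\log^4(es)\log(1/\delta)\}$ changes of a coefficient. By Theorem~\ref{T1}, any coordinate descent method needs $c\log(1/\delta)-C$ passes just to reach $\|\beta-\beta^\star\|\le1/(2K)$. If $\|\Delta\|_\infty\le K/\sqrt s$, it needs $s\{c\log(1/\delta)-C\}$ changes. For small $\delta$, both counts are therefore optimal up to powers of $\log n$.
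\end{rem}

\begin{rem}\label{R3}
Under the conditions of Theorem~\ref{T3}, inequality (\ref{gap}) below, applied to $\nul$, gives $f_0-\min F_{\lambda_{\rm end}}\ge c$. By Theorem~\ref{T2}, BSVM-GCD and BSVM-IRLS need $c/\delta$ passes or iterations to close half of this gap. For $\delta=1/n$ this is of order $n$, whereas Algorithm~\ref{alg} needs $O(\log^4n)$ passes.
\end{rem}

\section{A Gaussian example}\label{s4}

Let $\pi=0.3$, $P_1=N(\pi\Delta,I_p)$ and $P_{-1}=N(-(1-\pi)\Delta,I_p)$, so that the predictors are centred. Let $\Delta$ have $s$ entries equal to $6/\sqrt s$ and all others zero. The midpoint rule with $\beta=\Delta/6$ has margin distribution $N(3,1)$. Its error rate is below $0.002$ and its risk is below $0.11$, while every constant rule has risk at least $2\pi=0.6$. By Jensen's inequality, $R$ has a minimizer with $\beta^\star$ proportional to $\Delta$. Since $R$ is Lipschitz and grows linearly, $\|\beta^\star\|$ is bounded below and $\|\theta^\star\|$ is bounded above. Thus A1, A2 and A4 hold with an absolute constant $K$, and A3 holds for all large $s$.

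The obstruction appears at moderate effect sizes. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $m=\pi|\Delta_j|$. At the null model, the smaller of the two directional derivatives of the population hinge risk along coordinate $j$ is
$$(1-\pi)\{\varphi(m)-m\Phi(-m)-m\}.$$
This is positive for $m\le0.27$. A predictor whose class means differ by $0.9$ standard deviations thus cannot enter on its own, and in the example no predictor can once $s\ge45$. Table~\ref{tab} collects the conclusions.

\begin{table}[H]
\centering
\begin{tabular}{|l|l|}
\hline
Method, started at the null model & Passes or iterations\\
\hline
Any coordinate descent method, hinge loss & never moves; error rate $0.3$\\
BSVM-GCD and BSVM-IRLS & at least $c/\delta$\\
Any coordinate descent method, any smoothing & at least $c\log(1/\delta)-C$\\
Algorithm~\ref{alg} & at most $C\log n\,\log^2(es)\log(1/\delta)$\\
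\hline
\end{tabular}
\caption{Cost of fitting the example for large $s$ under (\ref{size}), in the sense of Remarks~\ref{R2} and~\ref{R3}.}\label{tab}
\end{table}

\section{Discussion}\label{s5}

We have shown that pathwise coordinate descent for the sparse SVM cannot do without smoothing, even on Gaussian data and with unlimited samples. A very small amount of smoothing is enough, however. With exact coordinate minimization, the cost is logarithmic in $1/\delta$, and no coordinate descent method has a better dependence. One can therefore take $\delta$ so small that the smoothing bias is negligible and still compute the fit in time nearly linear in $np$.

The results have limits. The lower bounds concern descent from the null model. They do not apply to dual or subgradient methods, or to a run started at a good non-null point. The upper bound is proved for the Lasso under A1 and A3, so balanced classes and dominant predictors are not treated. Assumption A2 excludes purely discrete predictors and the equicorrelated designs simulated by Kharoubi et al.\ (2023). The powers of the logarithm in (\ref{size}) have not been optimized, and we report no numerical experiments. It remains open whether the term $\log(1/\delta)$ can be removed from (\ref{size}) when $s\gg\sqrt n$.

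\section{Appendix}

\subsection{Appendix A}

\begin{proof}[Proof of Lemma~\ref{L1}]
By A2, $u^\top X$ is sub-Gaussian with constant $C$ for every unit vector $u$, in each class. In particular $\|\Delta\|\le C$. For unit $u\in\mathbb R^p$ we have $\PP(|u^\top\xi|>2K)\le2e^{-4}$, so the lower bound in A2 gives $P_y(u^\top x\ge1)\ge c$. Taking $u=\pm\beta/\|\beta\|$ according to the sign of $\theta_0$, we obtain
\begin{equation}\label{small}
\E(|X^\top\theta|\mid y=1)\ge c\|\theta\|,\qquad\E(-yX^\top\theta)_+\ge c\|\theta\|.
\end{equation}

Consider $\omega_1(y,u)=|u|$, $\omega_2(y,u)=(-yu)_+$, and the function given by $\omega_3(1,u)=(-u)_+$ and $\omega_3(-1,u)=u$. Each is $1$-Lipschitz and positively homogeneous in $u$. Let $Z$ be the supremum over $\|\theta\|_1\le1$ of the left side of (\ref{contr}) below. Symmetrization with random signs $\sigma_i$ and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $a>0$,
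$$\E e^{aZ}\le\E\exp\Big(4a\Big\|\frac1n\sum_i\sigma_iX_i\Big\|_\infty\Big)\le2(p+1)e^{Ca^2/n}.$$
Hence, with probability at least $1-C/p$, for all $\theta$ and $l=1,2,3$,
\begin{equation}\label{contr}
\Big|\frac1n\sum_i\omega_l(y_i,X_i^\top\theta)-\E\omega_l(y,X^\top\theta)\Big|\le\frac{\lambda_*}2\|\theta\|_1 .
\end{equation}
Let $\hat\pi$ be the sample proportion of the class $-1$. We define $\Omega_1$ by (\ref{contr}) and $|\hat\pi-\pi|\le1/(2K)$.

\emph{The cone.} With $U=X^\top\theta$, A1 and (\ref{small}) give, for some $c_1>0$,
$$\E\omega_3(y,U)=\E\{\pi U_++(1-2\pi)(-U)_+\mid y=1\}-\pi\Delta^\top\beta\ge c_1\|\theta\|-(\Delta^\top\beta)_+ .$$
Since $|B_\delta-B_0|\le\delta$, we have $f(\theta)\ge2\hat\pi-\delta+n^{-1}\sum_i\omega_3(y_i,X_i^\top\theta)$ and $f_0\le f(0)\le2\hat\pi+\delta\le3/2$. Therefore
$$f(\theta)-f_0\ge c_1\|\theta\|-(\Delta^\top\beta)_+-2\delta-\tfrac12\lambda_*\|\theta\|_1 .$$
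On $\D$ the left side is at most $-\lambda_*\|\beta\|_1$, and $\lambda_*\le c_1$ because $n\ge C\log p$. On $\D'$ the left side is at most $0$, and $\lambda_*\|\theta\|_1\le c_1\|\theta\|$ by sparsity. In both cases (\ref{cone}) follows.

\emph{The bounds in (\ref{geom}).} We have $B_\delta\{y(1+u)\}\ge\omega_2(y,u)$. Hence $3/2\ge F_{\lambda_*}(\theta)\ge c\|\theta\|-\lambda_*|\theta_0|/2$ on $\D$, which gives the first bound. The Lipschitz property and (\ref{contr}) for $\omega_1$ give
\begin{equation}\label{lip}
F_{\lambda_*}(\theta)\ge f(\theta_0,0)-C\|\beta\|,
\end{equation}
which implies the third bound. Put $a=1/(4K)$. By (\ref{grad}) and the bounds on $\hat\pi$, the slope of $f(\cdot,0)$ is at least $a$ to the right of $(1-a)\delta$ and at most $-a$ to the left of $-(1-a)\delta$. The same is immediate for $\delta=0$. Thus $f(\theta_0,0)-f_0\ge a\{|\theta_0|-(1-a)\delta\}$, and (\ref{lip}) gives the second bound.
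\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $\theta$ satisfy (\ref{cone}) and let $\|\Delta_J\|\le2c_0=1/(2A)$. Then $\|\theta\|\le A\|\Delta\|\|\beta_{J^c}\|+\|\theta\|/2+A\delta$. So there is a constant $A_1\ge1$ with
\begin{equation}\label{deloc}
\varrho(\theta)\le A_1(\|\beta_{J^c}\|+\delta).
\end{equation}
Give step $l$ the weight $\|\Delta_{J_l}\|^2\le c_0^2$, and let $W$ be the total weight. Cut the steps into consecutive maximal groups of weight at most $4c_0^2$. Every group but the last has weight above $3c_0^2$, so there are at most $1+W/(3c_0^2)$ groups. Within a group, $\beta$ changes only on a set $J$ with $\|\Delta_J\|\le2c_0$. By (\ref{deloc}), the group multiplies $\varrho$ by at most $A_1$. This proves (\ref{growth}). Statements (i) and (ii) follow because $\varrho(\nul)=\delta$, a pass has weight at most $\|\Delta\|^2\le C$, and one change has weight at most $\|\Delta\|_\infty^2$.
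\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $d=f_0-F_\lambda(\theta)$. Lowering the level does not increase the objective, so the decreases of all steps add up to at most $d$.

The surrogate of BSVM-GCD is an $L$-strongly convex majorant that is exact at the current point. A pass with displacement $\tau$ therefore decreases the objective by at least $L\|\tau\|^2/2$. By the Cauchy--Schwarz inequality, $\|\beta\|^2\le2Td/L$. Since $d\le A\|\beta\|$ by (\ref{geom}), we get $\|\beta\|\le2AT/L$ and $d\le2A^2T/L$.

An iteration of BSVM-IRLS likewise decreases the objective by at least $L\|\tau\|_n^2/2$, so $\|\theta-\nul\|_n^2\le2Td/L$. The loss is $1$-Lipschitz, so $d\le\|\theta-\nul\|_n$. Hence $d\le2T/L$.
\end{proof}

\subsection{Appendix B}

\begin{proof}[Proof of Lemma~\ref{L2}]
(i) We show that, in each class and for all $u\in\mathbb R$, $\eta>0$ and $v$,
\begin{equation}\label{hess}
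\E\Big\{\frac1\eta\Psi'\Big(\frac{X^\top\theta-u}\eta\Big)(X^\top v)^2\ \Big|\ y\Big\}\le\frac{C\|v\|^2}{\|\beta\|+\eta}.
\end{equation}
By (\ref{grad}), this implies (i). The bound $C\|v\|^2/\eta$ is clear. For $\beta\ne0$, pass to $Q'$ and let $\zeta=z^\top\beta/\|\beta\|$. Then $X^\top\theta=\theta_0+\xi^\top\beta+\|\beta\|\zeta/K$ and $(X^\top v)^2\le2Y^2+2\|v\|^2\zeta^2$, where $(\xi,Y)$ is independent of $\zeta$ and $\E Y^2\le C\|v\|^2$. Integrate first over $\zeta$. The kernel factor has Lebesgue integral $K/\|\beta\|$, and $(1+\zeta^2)\varphi(\zeta)$ is bounded. This gives the bound $C\|v\|^2/\|\beta\|$, and hence (\ref{hess}).

(ii) Let $Q$ be the lower law of the class $1$, and let $\mathcal W=\{|X^\top\theta|\le(1-\frac1{8K})\delta\}$. Then
$$\partial_j^2R(\theta)\ge(c/\delta)\,\E_Q(X_j^2\mathbf 1_{\mathcal W}).$$
We claim that $Q(\mathcal W)\ge c\delta/\varrho(\theta)$. If $\|\beta\|\le c'\delta$ with $c'$ small, then $Q(\mathcal W)\ge1/2$ by (\ref{geom}) and Markov's inequality. Otherwise $|\theta_0|+\delta\le C\|\beta\|$. Given any $\xi$ with $|\xi^\top\beta|\le2K\|\beta\|$, the density of $X^\top\theta$ is then at least $c/\|\beta\|$ on $[-\delta,\delta]$. This proves the claim and settles $j=0$.

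Let $j\ge1$. If $\|\beta\|\ge2A_1\delta$, then (\ref{deloc}) with $J=\{j\}$ gives $\|\beta_{J^c}\|\ge\|\beta\|/(2A_1)$. The variance of $x_j$ given $(\xi,x^\top\beta)$ is then $\|\beta_{J^c}\|^2/(K\|\beta\|)^2\ge c$, so $\E_Q(x_j^2\mathbf 1_{\mathcal W})\ge cQ(\mathcal W)$. If $\|\beta\|<2A_1\delta$, then $Q(\mathcal W)\ge c$. As $Q(|x_j|\le a)\le Ka$ for all $a>0$, we get $\E_Q(x_j^2\mathbf 1_{\mathcal W})\ge c$. Both cases give (ii).

(iii) On $\mathcal B$ we have $\|\beta\|\ge c$ and $\|\theta\|\le C$. Write $v=\alpha\theta+(a,w)$ with $w\perp\beta$. Work under the lower law of a class $y$, on the event that $|\xi^\top\beta|\le2K\|\beta\|$ and $|\xi^\top w|\le2K\|w\|$. This event has probability above $1/2$. Given $\xi$, the density of $X^\top\theta$ is at least $c$ on $[u_y-\delta,u_y+\delta]$, and
$$\E\{(X^\top v)^2\mid\xi,X^\top\theta=u\}=(\alpha u+a+\xi^\top w)^2+\|w\|^2/K^2\ge c\{(\alpha u+a)^2+\|w\|^2\}.$$
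Integrate against the kernel, whose mean is $u_y$, apply Jensen's inequality and add the two classes. This gives $v^\top\nabla^2R(\theta)v\ge c\{a^2+(a-2\alpha)^2+\|w\|^2\}\ge c\|v\|^2$.
\end{proof}

\subsection{Appendix C}

\begin{proof}[Proof of Proposition~\ref{P1}]
By (\ref{grad}) we may treat each class $\bar y$ separately. Divide the points of the chain by $r$, and put $\eta=\delta/r\le1$, $u=u_{\bar y}/r$ and $d_m=b_m-b_{m-1}$. Now $\sum_m\|d_m\|^2=t^2\le4A_2^2$, and the points of the segments satisfy $\|\theta\|\le A_2$ and $\|\beta\|+\eta\ge1/A_2$. We must bound the centred sample mean of
$$V=\mathbf 1_{\{y=\bar y\}}\sum_{m=1}^MX^\top v_m\Big\{\Psi\Big(\frac{X^\top b_m-u}\eta\Big)-\Psi\Big(\frac{X^\top b_{m-1}-u}\eta\Big)\Big\}.$$
Fix $\eta_0\in(0,1]$ and let $\ell=\log(p/\eta_0)$. Steps 1--3 treat all $u\in\mathbb R$ and all $\eta\in[\eta_0,1]$.

\medskip\noindent\emph{Step 1: the tail of $V$.} We show that, for a fixed chain and $H=C\ell^{5/2}$,
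\begin{equation}\label{tail}
\PP\{|V|>H(1+w)\}\le n^{-2}e^{-w}\qquad\text{for all }w\ge0 .
\end{equation}
At the cost of a factor $K$ we work under $Q'$. Let $\gamma=C\sqrt\ell$ with $C$ large. Put $\alpha_m=X^\top v_m/\|v_m\|$ and $\alpha'_m=X^\top d_m/\|d_m\|$, with $0/0=0$. Call $m$ \emph{bad} if $\max(|\alpha_m|,|\alpha_m'|)>\gamma$, and \emph{good} otherwise.

Let $Y=\sum_m\alpha_m^2\mathbf 1_{\{|\alpha_m|>\gamma\}}$, and define $Y'$ from the $\alpha_m'$ in the same way. By the Cauchy--Schwarz inequality, the bad indices contribute at most $(\sum_{m\text{ bad}}\alpha_m^2)^{1/2}\le(Y+Y')^{1/2}$. The sum of $\alpha_m^2$ over $q$ fixed indices is the squared norm of a projection of $X$ of rank at most $q$. By a $\frac12$-net of the sphere, it exceeds $a$ with probability at most $2\cdot5^qe^{-ca}$. If $Y>a$ and $Y$ has $q$ nonzero terms, then $Y>(q\gamma^2+a)/2$. Therefore
$$\PP(Y>a)\le\sum_{q\ge1}2(5M)^qe^{-c(q\gamma^2+a)/2}\le e^{-4\ell-ca/2},$$
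and the same holds for $Y'$.

At most one increment involves the intercept. If its index is good, it contributes at most $\gamma$, and we leave it out of the sums below. Let $\sigma_m$ be the norm of $d_m$ without its intercept coordinate, and let $\kappa_m=\min(1,\gamma\sigma_m/\eta)$. For any other good $m$, the difference of the two values of $\Psi$ is at most $\kappa_m$ in absolute value, and it vanishes unless $|X^\top b_m-u|\le\gamma\sigma_m+\eta$. Let $S_m=X^\top(b_m-b_0)$, and let $\nu\in\eta\mathbb Z$ be within $\eta$ of $X^\top b_0$. These good indices contribute at most $\gamma\sum_mZ_m(\nu)$, where
$$Z_m(\nu)=\|v_m\|\,\kappa_m\,\mathbf 1\{|\nu+S_m-u|\le\gamma\sigma_m+2\eta\}\in[0,1].$$

Now let $\nu$ be deterministic, and let $\mathcal F_l$ be generated by $\xi,S_1,\dots,S_l$. The increments have disjoint supports. So, given $\mathcal F_l$ and for $m>l$, $S_m$ is Gaussian with variance $\varsigma_{l,m}^2/K^2$, where $\varsigma_{l,m}^2=\sum_{l<i\le m}\sigma_i^2$. Since $\kappa_m(\gamma\sigma_m+2\eta)\le3\gamma\sigma_m$ and $\kappa_m\le\gamma\sigma_m/\eta$,
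$$\E\{Z_m(\nu)\mid\mathcal F_l\}\le\frac{C\gamma\|v_m\|\sigma_m}{(\eta^2+\varsigma_{l,m}^2)^{1/2}}.$$
Comparison with an integral gives $\sum_{m>l}\sigma_m^2/(\eta^2+\varsigma_{l,m}^2)\le\log(1+t^2/\eta^2)\le C\ell$. By the Cauchy--Schwarz inequality,
$$\E\Big\{\sum_{m>l}Z_m(\nu)\ \Big|\ \mathcal F_l\Big\}\le\mu:=C\ell\qquad\text{for all }l\ge0 .$$
This is the setting of Khas'minskii's lemma, whose argument we repeat. When the partial sums first reach a multiple of $2\mu+1$, they overshoot it by at most $1$. By Markov's inequality, they reach the next multiple with conditional probability at most $1/2$. Hence $\PP\{\sum_mZ_m(\nu)\ge q(2\mu+1)\}\le2^{-q}$ for every integer $q\ge1$.

Except with probability $e^{-4\ell-w}$ we have $|X^\top b_0|\le C\sqrt{\ell+w}$, which leaves at most $C\sqrt{\ell+w}/\eta$ values of $\nu$. Take $q=\lceil C(\ell+w)\rceil$ and a union bound over these values. Altogether, $|V|\le C\ell^{3/2}(\ell+w)$ outside an event of $Q'$-probability $4e^{-4\ell-w}$. This proves (\ref{tail}).

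\medskip\noindent\emph{Step 2: one chain.} Write each difference in $V$ as an integral along its segment. The Cauchy--Schwarz inequality and (\ref{hess}) give $\E|V|\le C\sum_m\|v_m\|\|d_m\|\le Ct$. With (\ref{tail}), for all integers $q\ge2$,
$$\E|V|^q\le H^{q-1}\E|V|+e\,q!\,H^qn^{-2}\le\frac{q!}2\,\bar\sigma^2H^{q-2},\qquad\bar\sigma^2=CH(t+Hn^{-2}).$$
Under this moment condition, Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) bounds the centred sample mean in absolute value by $(2\bar\sigma^2a/n)^{1/2}+Ha/n$, except with probability $2e^{-a}$. For $a=Ck\ell$ this bound is at most $C(\sqrt{\eps_0t}+\eps_0)$, where $\eps_0=k\ell^{7/2}/n$.

\medskip\noindent\emph{Step 3: all chains.} With probability at least $1-1/p$, $\max_{i,j}|X_{ij}|\le C\sqrt{\log p}$. If $|u|>p^2$, then $V$ vanishes on the sample, and $\E|V|\le1/n$ by the sub-Gaussian tails. Let $|u|\le p^2$. There are at most $e^{Ck\ell}$ choices of $M$, of the common support, and of the assignment of its indices to the $d_m$ and to the $v_m$. For each choice, $V$ is determined by the at most $3k+2$ real parameters $(b_0,b_M,\sum_mv_m,u,\eta)$. Its sample mean and its expectation are $(p/\eta_0)^C$-Lipschitz in them. Take a net of mesh $(p/\eta_0)^{-C-2}$ inside the admissible parameter set. It has at most $e^{Ck\ell}$ points, and the approximation error is at most $C\eps_0$. By a union bound, the estimate of Step 2 holds for all chains with probability at least $1-C/p$. The choice $\eta_0=\delta/A_2$ proves the proposition with the first term of the minimum.

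\medskip\noindent\emph{Step 4: arbitrarily small $\delta$.} Take $\eta_0=n^{-2}$, so that $\ell\le3\log p$. It remains to treat $\eta<\eta_0$ and $|u|\le p^2$. Every point $\theta$ of the chain then has $\|\beta\|\ge1/(2A_2)$, so $X^\top\theta$ has a density bounded by $C$. For fixed $(\theta,u)$, the probability that at least $q$ observations satisfy $|X_i^\top\theta-u|\le2\eta_0$ is at most $(Cn\eta_0)^q\le e^{-q}$. Use a net as in Step 3. With probability at least $1-C/p$, simultaneously for all such $(\theta,u)$, at most $Ck\ell$ observations satisfy $|X_i^\top\theta-u|\le\eta_0$.

At the point $\theta$, only these observations are affected when $\eta$ is replaced by $\eta_0$. Since $\sum_m\|v_m\|_1\le\sqrt k$, the replacement changes the sample mean of $V$ by at most $Ck^{3/2}\ell^{3/2}/n$. By the Cauchy--Schwarz inequality, it changes the expectation by at most $C\sqrt{k\eta_0}$. Step 3 applies with $\eta=\eta_0$. This proves the proposition with the second term of the minimum.
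\end{proof}

\subsection{Appendix D}

Consider a pass of Algorithm~\ref{alg} at level $\lambda$ from $\theta$ to $\theta'$, either complete or stopped after some coordinate. Let $\theta^{(j)}$ agree with $\theta'$ in coordinates $0,\dots,j$ and with $\theta$ elsewhere. For a differentiable function $\phi$, let $g(\phi)$ be the vector with entries $\partial_j\phi(\theta^{(j)})$, and put $g=g(f)$. Exact minimization means that $g_0=0$ and $-g_j\in\lambda\,\partial|\beta_j'|$ for each updated $j\ge1$. For a complete pass, therefore,
\begin{equation}\label{sub}
\nabla f(\theta')-g\in\partial F_\lambda(\theta').
\end{equation}
Put $\tau=\theta'-\theta$, $r=\varrho(\theta)$, $t=\|\tau\|/r$ and $\Lambda=\lceil\log_2k\rceil$.

\begin{lemma}\label{L3}
Assume A1--A4 and work on $\Omega_1\cap\Omega_2$. Suppose that $\theta$, $\theta'$ and $v$ are supported in one set of at most $k$ indices. Then $t\le C$ and
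\begin{equation}\label{smooth}
|v^\top\{\nabla f(\theta')-g\}|\le C\Lambda(t+\eps)\|v\|.
\end{equation}
If the pass is complete and $t\ge C\Lambda^2\eps$, then
\begin{equation}\label{decr}
F_\lambda(\theta)-F_\lambda(\theta')\ge c\,r\,t^2 .
\end{equation}
\end{lemma}

\begin{proof}
Apply (\ref{growth}) to the iterates of the pass, in forward and in reverse order. This shows that $cr\le\varrho(\theta^{(j)})\le Cr$ for all $j$. On $\D$, $\varrho$ is comparable to $(\Delta^\top\beta)_++\delta$ by (\ref{cone}), and the latter is a monotone function of a linear form. Since $\D$ is convex, every point in the convex hull of the iterates has scale between $cr$ and $Cr$, and norm at most $Cr$. In particular $t\le C$. We take $A_2$ large enough that this hull is admissible for chains at scale $r$, and that $\mathcal B$ is admissible at scale $1$.

Let $\|v\|=1$, and let $j_1<\dots<j_{k'}$ be the common support. Write $\theta[0]=\theta$, $\theta[i]=\theta^{(j_i)}$, and $\theta[i]=\theta'$ for $i>k'$. With $i_q=2^q\lceil i/2^q\rceil$,
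$$\partial_{j_i}\phi(\theta')-\partial_{j_i}\phi(\theta[i])=\sum_{q=0}^{\Lambda-1}\{\partial_{j_i}\phi(\theta[i_{q+1}])-\partial_{j_i}\phi(\theta[i_q])\}.$$
Fix $q$ and set $b_m=\theta[2^qm]$ for $0\le m\le2^{\Lambda-q}$. The $q$-th term vanishes unless $\lceil i/2^q\rceil=m-1$ with $m$ even, and it then equals $\partial_{j_i}\phi(b_m)-\partial_{j_i}\phi(b_{m-1})$. For even $m$ let $v_m$ be the restriction of $v$ to these indices $j_i$, and for odd $m$ let $v_m=0$. This defines a chain of relative length $t$. Thus $v^\top\{\nabla\phi(\theta')-g(\phi)\}$ is a sum of $\Lambda$ chain sums. For $\phi=R$, Lemma~\ref{L2}(i) bounds each of them by $(C/r)\sum_m\|v_m\|\|b_m-b_{m-1}\|\le Ct$. For $\phi=\Xi$, Proposition~\ref{P1} gives
\begin{equation}\label{noise}
|v^\top\{\nabla\Xi(\theta')-g(\Xi)\}|\le C\Lambda(\sqrt{\eps t}+\eps).
\end{equation}
Adding the two bounds proves (\ref{smooth}).

Let $\mathcal L(\phi)=\phi(\theta)-\phi(\theta')+g(\phi)^\top\tau$. As $-g$ is a subgradient of the penalty at $\theta'$,
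$$F_\lambda(\theta)-F_\lambda(\theta')\ge\mathcal L(f)=\mathcal L(R)+\mathcal L(\Xi).$$
The term $\mathcal L(R)$ is the sum over $j$ of the second-order Taylor remainders of $R$ along the coordinate steps. So $\mathcal L(R)\ge c\|\tau\|^2/r=crt^2$ by Lemma~\ref{L2}(ii). Moreover,
$$\mathcal L(\Xi)=\int_0^1\tau^\top\{\nabla\Xi(\theta')-\nabla\Xi(\theta+a\tau)\}\,da-\tau^\top\{\nabla\Xi(\theta')-g(\Xi)\}.$$
Proposition~\ref{P1} with $M=1$ and (\ref{noise}) give $|\mathcal L(\Xi)|\le C\Lambda rt(\sqrt{\eps t}+\eps)$. This is at most $crt^2/2$ when $t\ge C\Lambda^2\eps$.
\end{proof}

\subsection{Appendix E}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $k_0=\lceil C_0s\log^2(es)\rceil$ and $k=4k_0$. The constant $C_0\ge3$ is fixed in Step 2, and the constants that appear before it is fixed do not depend on it. We then have $\Lambda\le C\log(es)\le C\log p$. With a large enough constant in (\ref{size}), it follows that $k\le n$ and that
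\begin{equation}\label{tiny}
\lambda_*\sqrt s\quad\text{and}\quad\frac{\Lambda^3\eps}{\lambda_*\sqrt s}\quad\text{are below any prescribed constant.}
\end{equation}
The coordinates of $\nabla\Xi(\theta^\star)$ are means of centred sub-Gaussian variables. So, by A4, $\|\nabla f(\theta^\star)\|_\infty\le\lambda_*/2$ with probability at least $1-1/p$. We work on this event and on $\Omega_1\cap\Omega_2$. Put $G_\lambda(\theta)=F_\lambda(\theta)-F_\lambda(\theta^\star)$ and $h=\theta-\theta^\star$.

\medskip\noindent\emph{Step 1: the gap controls the error.} Let $a,b\in\mathcal B$ and a unit vector $v$ be supported in one set of at most $k$ indices. Lemma~\ref{L2} and Proposition~\ref{P1}, with $M=r=1$, give
\begin{align}
|v^\top\{\nabla f(a)-\nabla f(b)\}|&\le C(\|a-b\|+\eps),\label{loc1}\\
D(a,b):=f(a)-f(b)-\nabla f(b)^\top(a-b)&\ge c\|a-b\|^2-C\eps\|a-b\|.\label{loc2}
\end{align}
In (\ref{loc2}) we integrated along the segment and absorbed $(\eps\|a-b\|)^{1/2}$ by the arithmetic-geometric mean inequality.

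Let $\theta\in\D$ have at most $2k_0+1$ nonzero coefficients. Since $\|h\|\le A+K$, we have $\theta^\star+\alpha h\in\mathcal B$ for $\alpha=1/\{2K(A+K)\}$. By convexity, $D(\theta,\theta^\star)\ge D(\theta^\star+\alpha h,\theta^\star)$. Also $\|\beta\|_1-\|\beta^\star\|_1\ge\|h\|_1-2\sqrt{s+1}\,\|h\|$ and $\eps\le\lambda\sqrt s$. Hence
\begin{equation}\label{gap}
G_\lambda(\theta)\ge c\|h\|^2+\tfrac12\lambda\|h\|_1-C\lambda\sqrt s\,\|h\|.
\end{equation}
If $G_\lambda(\theta)\le\lambda^2s$, then (\ref{gap}) gives $\|h\|_1\le C\lambda s$. For $\lambda'\le\lambda$ we have $G_{\lambda'}(\theta)\le G_\lambda(\theta)+\lambda\|h\|_1$. So there are constants $C_1\ge2$ and $C_2$ such that
\begin{align}
G_\lambda(\theta)\le\lambda^2s\ &\Longrightarrow\ G_{\lambda'}(\theta)\le C_1\lambda'^2s\quad\text{for }\lambda/2\le\lambda'\le\lambda,\label{warm}\\
G_\lambda(\theta)\le C_1\lambda^2s\ &\Longrightarrow\ \|h\|\le C_2\lambda\sqrt s .\label{err}
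\end{align}
Call a level \emph{low} if $C_2\lambda\sqrt s\le1/(2K)$, and \emph{high} otherwise.

We prove by induction that each level $\lambda$ starts at a point with
\begin{equation}\label{ind}
\|\beta\|_0\le k_0\qquad\text{and}\qquad G_\lambda(\theta)\le C_1\lambda^2s .
\end{equation}
This holds at the first level, since $G_{\lambda_0}(\nul)\le f_0\le2\le2\lambda_0^2s$.

\medskip\noindent\emph{Step 2: every pass preserves (\ref{ind}).} The gap does not increase, so only sparsity is at issue. Suppose that a pass starting from $\theta$ assigns nonzero values to $k_0+1$ coefficients. Stop it at the first moment this happens. Let $\theta'$ be the current point and $J$ the set of these coefficients. Then $\|\beta'\|_0\le2k_0+1$, and $|g_j|=\lambda$ on $J$. With $v=g_J/\|g_J\|$, inequality (\ref{smooth}) gives
$$\lambda\sqrt{|J|}\le v^\top\nabla f(\theta')+C\Lambda(t+\eps).$$
At a high level, we use $t\le C$ and $v^\top\nabla f(\theta')\le n^{-1}\sum_i|X_i^\top v|\le C+\lambda\sqrt{|J|}/2$, which follows from (\ref{contr}). Here $1\le C\lambda\sqrt s$. At a low level, (\ref{err}) puts $\theta$ and $\theta'$ in $\mathcal B$, so $r\ge1/(2K)$ and $t\le C\lambda\sqrt s$. Then (\ref{loc1}) with $b=\theta^\star$ gives $v^\top\nabla f(\theta')\le\lambda\sqrt{|J|}/2+C\lambda\sqrt s$. In both cases,
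$$k_0+1=|J|\le C_3\Lambda^2s,$$
with $C_3$ independent of $C_0$. Since $\Lambda\le C\log(C_0)\log(es)$, this is impossible when $C_0$ is large. We fix such a $C_0$.

\medskip\noindent\emph{Step 3: the number of passes.} Suppose that a pass from $\theta$ to $\theta'$ ends with $G_\lambda(\theta')>\lambda^2s$. By (\ref{sub}), (\ref{smooth}) and (\ref{err}),
$$\lambda^2s<\{\nabla f(\theta')-g\}^\top(\theta'-\theta^\star)\le C\Lambda(t+\eps)\lambda\sqrt s .$$
By (\ref{tiny}), it follows that $t\ge c\lambda\sqrt s/\Lambda\ge C\Lambda^2\eps$. So (\ref{decr}) applies and gives
\begin{equation}\label{prog}
F_\lambda(\theta)-F_\lambda(\theta')\ge c\,\varrho(\theta)\,\lambda^2s/\Lambda^2 .
\end{equation}
At a high level, consider $d(\theta)=f_0-F_\lambda(\theta)+\delta\in[\delta,2]$. By (\ref{geom}), $\varrho(\theta)\ge d(\theta)/A$. As $\lambda^2s\ge c$, inequality (\ref{prog}) gives
$$d(\theta')\ge(1+c/\Lambda^2)\,d(\theta).$$
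This can happen at most $C\Lambda^2\log(1/\delta)$ times. At a low level, $\varrho(\theta)\ge1/(2K)$ and the initial gap is at most $C_1\lambda^2s$, so there are at most $C\Lambda^2$ such passes. In both cases $G_\lambda\le\lambda^2s$ after $T$ passes. Now (\ref{warm}) completes the induction. Statement (i) follows from Step 2, and (ii) follows from (\ref{err}).

\medskip\noindent\emph{Step 4: distance to a minimizer.} The last level $\lambda$ is low by (\ref{tiny}). Continue the passes at this level indefinitely. By Step 2, their end points stay in $\mathcal B$ and have at most $k_0$ nonzero coefficients. The function $f$ is convex and its gradient has a finite Lipschitz constant $L'$. So a coordinate step from $a$ to $b$ decreases $F_\lambda$ by at least $D(a,b)\ge\|\nabla f(a)-\nabla f(b)\|^2/(2L')$. The decreases are summable, and hence $\nabla f(\theta')-g\to0$. By (\ref{sub}), any cluster point $\hat\theta$ of the end points minimizes $F_\lambda$. It lies in $\mathcal B$ and has at most $k_0$ nonzero coefficients.

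Let $\hat G(\theta)=F_\lambda(\theta)-F_\lambda(\hat\theta)$. Optimality gives $\hat G(\theta)\ge D(\theta,\hat\theta)$. By (\ref{loc2}), every end point therefore satisfies $\|\theta-\hat\theta\|\le C\{\hat G(\theta)^{1/2}+\eps\}$. By (\ref{sub}) and (\ref{smooth}),
$$\hat G(\theta')\le C\Lambda(t+\eps)\{\hat G(\theta')^{1/2}+\eps\}.$$
If $\hat G(\theta')^{1/2}\ge C_4\Lambda^3\eps$ with $C_4$ large, then $t\ge c\,\hat G(\theta')^{1/2}/\Lambda\ge C\Lambda^2\eps$, and (\ref{decr}) gives $\hat G(\theta)\ge(1+c/\Lambda^2)\hat G(\theta')$. We have $\hat G\le2$ and $\eps\ge1/n$, so this can happen at most $C\Lambda^2\log n$ times. Afterwards,
$$\|\theta-\hat\theta\|\le C\Lambda^3\eps\le C(s/n)\log^9(p/\delta),$$
which proves (iii).
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beck, A. and Tetruashvili, L. (2013). On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.} 23.

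Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bradley, P. S. and Mangasarian, O. L. (1998). Feature selection via concave minimization and support vector machines. \emph{ICML}.

Cortes, C. and Vapnik, V. (1995). Support-vector networks. \emph{Mach. Learn.} 20.

Dedieu, A. (2019). Error bounds for sparse classifiers in high-dimensions. \emph{AISTATS}.

Friedman, J., Hastie, T., H\"ofling, H. and Tibshirani, R. (2007). Pathwise coordinate optimization. \emph{Ann. Appl. Stat.} 1.

Friedman, J., Hastie, T. and Tibshirani, R. (2010). Regularization paths for generalized linear models via coordinate descent. \emph{J. Stat. Softw.} 33.

Kharoubi, R., Mkhadri, A. and Oualkacha, K. (2023). High-dimensional penalized Bernstein support vector machines. arXiv:2303.09066.

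Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory Probab. Appl.} 4.

Kim, S. and Basu, S. (2025). A pathwise coordinate descent algorithm for LASSO penalized quantile regression. arXiv:2502.12363.

Kwapie\'n, S. and Pe{\l}czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34.

Larsson, J. and Fabricius-Bjerre, F. (2026). How to train your intercept: a comparison of intercept update strategies in coordinate descent. arXiv:2610.18043.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Oswald, P. (1994). On the convergence rate of SOR: a worst case estimate. \emph{Computing} 52.

Peng, B., Wang, L. and Wu, Y. (2016). An error bound for $L_1$-norm support vector machine coefficients in ultra-high dimension. \emph{J. Mach. Learn. Res.} 17.

Shen, Y., Li, J., Cai, J.-F. and Xia, D. (2023). Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv:2305.06199.

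Sun, R. and Hong, M. (2015). Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. \emph{NIPS}.

Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. \emph{J. Optim. Theory Appl.} 109.

Wang, B., Zhou, L., Gu, Y. and Zou, H. (2023). Density-convoluted support vector machines for high-dimensional classification. \emph{IEEE Trans. Inform. Theory} 69.

Wu, T. T. and Lange, K. (2008). Coordinate descent algorithms for lasso penalized regression. \emph{Ann. Appl. Stat.} 2.

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.} 23.

Yang, Y. and Zou, H. (2013). An efficient algorithm for computing the HHSVM and its generalizations. \emph{J. Comput. Graph. Statist.} 22.

Zhao, T., Liu, H. and Zhang, T. (2018). Pathwise coordinate optimization for sparse learning: algorithm and theory. \emph{Ann. Statist.} 46.

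Zhou, S., Xia, J. and Zhang, J. (2026). Statistical inference for smoothed support vector machines in high dimensions: from offline to online data. arXiv:2605.15911.

Zhu, J., Rosset, S., Hastie, T. and Tibshirani, R. (2003). 1-norm support vector machines. \emph{NIPS}.
\par}

\end{document}
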